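# PHASE MEASURES AND AMENABILITY IN OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS AND DEVIATING ARGUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubovitskii and Milyutin described the measure that nonregular mixed constraints add to the adjoint equation in terms of the phase points of the trajectory. We ask whether this description survives when smooth constraints involve the control at several instants $\theta_j(t)$. Here the $\theta_j$ are increasing, locally bi-Lipschitz homeomorphisms of the line, and no nontrivial element of the group they generate is the identity on an interval. Phase points must be replaced by phase measures. The description is then exact for all constraints if and only if the deviations are amenable on the time interval. The same condition is necessary and sufficient for the resulting maximum principle to be equivalent to stationarity on all nondegenerate trajectories. Constant delays always satisfy it, while two analytic delays arbitrarily close to constants may violate it. In a linear example with two incommensurable delays, the adjoint function is smooth if their ratio is not a Liouville number, and can have a singular continuous part if it is.

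---

This note is concerned with weak minima of the functional

$$J=\int_0^T F(x,u_\theta,t)\,dt,\qquad u_\theta(t)=\big(u(\theta_0t),\dots,u(\theta_mt)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^r,$$

subject to

$$\dot x=f(x,u_\theta,t),\qquad x(0)=x_0,\quad x(T)=x_1,$$

$$G_i(x,u_\theta,t)\le0\quad(1\le i\le I),\qquad G_i(x,u_\theta,t)=0\quad(I<i\le q).$$

Here $\theta_0=\mathrm{id}$, and no regularity is required of the inequalities.

For $m=0$, Theorem 2 of [1] shows that the measure in the adjoint equation is assembled from phase points. These are the points of the closure in measure of the trajectory at which the control gradients of the active constraints are positively-linearly dependent. We find all deviations $\theta_j$, within the class specified below, to which that theorem extends.

**Assumptions.** a) $F,f,G$ are continuous together with their first derivatives in $x$ and in the control arguments. The subscript $u_j$ denotes the derivative in the argument $u(\theta_jt)$.

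b) $\theta_1,\dots,\theta_m\ne\mathrm{id}$ are increasing homeomorphisms of $\mathbb R$, locally Lipschitz together with their inverses. They generate a group $\Gamma$.

c) No $\gamma\in\Gamma\setminus\{\mathrm{id}\}$ is the identity on an interval. This is automatic for analytic diffeomorphisms, and it is used only in Lemma 2.

Put $\Delta=[0,T]$ and $\Delta'=\bigcup_j\theta_j\Delta$, and let $\chi$ be the indicator of $\Delta$. Controls belong to $L_\infty(\Delta')$ and are extended by zero. Inequalities between vectors are componentwise.

**Variations.** Fix an admissible trajectory $x^0,u^0$, along which all functions are evaluated. For $\bar u\in L_\infty(\Delta')$ let $\bar x$ solve the linearized equation with $\bar x(0)=0$. Let $J'\bar u$ be the variation of $J$, and put

$$\mathcal A\bar u=\sum_jG_{u_j}\bar u(\theta_jt),\qquad D\bar u=G_x\bar x+\mathcal A\bar u .$$

Let $\mathcal A^*:L_1(\Delta)\to L_1(\Delta')$ be the bounded operator whose adjoint is $\mathcal A$.

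As in [1], the trajectory is *nondegenerate* if $\bar u\mapsto(\bar x(T),(D_i\bar u)_{i>I})$ maps onto $\mathbb R^n\times L_\infty^{q-I}$. It is *stationary* if there are no $\bar u$ and $C,c>0$ with

$$J'\bar u<0,\quad \bar x(T)=0,\quad D_i\bar u=0\ \ (i>I),\quad D_i\bar u+CG_i\le-c\ \ (i\le I).\tag{1}$$

A nondegenerate weak minimum is stationary. Indeed, given (1), Lyusternik's theorem provides controls $u^0+\varepsilon\bar u+o(\varepsilon)$ that satisfy the equalities. For small $\varepsilon>0$ they also satisfy the inequalities and decrease $J$.

**I.** We take the closure in measure of the control along a whole orbit of $\Gamma$. Let $U$ be a closed ball about the origin containing the values of $u^0$. The metrizable space $Z=\mathbb R\times(\{0,1\}\times U)^\Gamma$ consists of points $z=(t,(\chi_\gamma,u_\gamma)_{\gamma\in\Gamma})$. The group acts on it by $\beta z=(\beta t,(\chi_{\gamma\beta},u_{\gamma\beta})_\gamma)$. Put

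$$z^0(t)=\big(t,(\chi(\gamma t),u^0(\gamma t))_\gamma\big),\qquad\text{so that}\quad z^0(\beta t)=\beta z^0(t).$$

Let $R$ be the support of the image under $z^0$ of Lebesgue measure on $\Delta$. It is compact, and $z^0(t)\in R$ for almost all $t\in\Delta$. Evaluated at $(x^0(t),u_{\theta_0},\dots,u_{\theta_m},t)$, the functions $G,G_x,G_{u_j}$ are continuous on $R$. For $v:Z\to\mathbb R^r$ put

$$(Av)(z)=\sum_jG_{u_j}(z)\,v(\theta_jz),\qquad\text{so that}\quad (Av)\circ z^0=\mathcal A(v\circ z^0).$$

A *phase measure* is a collection $\sigma=(\sigma_1,\dots,\sigma_q)$ of finite signed measures on $R$ such that $\sigma_i\ge0$ and $G_i\sigma_i=0$ for $i\le I$, and

$$\int_RAv\,d\sigma=0\quad\text{for every continuous }v.\tag{2}$$

Condition (2) says that a certain finite measure on $Z$ vanishes, so it extends to bounded Borel $v$. For $m=0$ it says that $\sum_iG_{iu}\,d\sigma_i/d|\sigma|=0$ almost everywhere with respect to $|\sigma|$. In that case $\sigma$ is a measure on phase points.

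Two classes of measures on $\Delta$ are to be compared.

- The class $\mathcal P$ consists of the measures $\nu_\sigma$ given by $\int\xi\,d\nu_\sigma=\int_RG_x\xi(t)\,d\sigma$ for continuous $\xi:\Delta\to\mathbb R^n$, where $\sigma$ is a phase measure.
- The class $\mathcal N$ is, up to normalization, the one defined in [1]. It consists of the weak\* limits of $\lambda^kG_x\,dt$, where $\lambda^k$ is bounded in $L_1^q$ and $\|\mathcal A^*\lambda^k\|_1\to0$. For $i\le I$ it is required that $\lambda_i^k\ge0$ and that $\lambda_i^k=0$ where $G_i<-\delta_k$, for some $\delta_k\to0$.

We say that the *local maximum principle* holds if there are a number $s_0$, a function $\psi$ of bounded variation, $\lambda\in L_1^q$ and a phase measure $\sigma$ such that, with $H=\psi f-s_0F-\lambda G$:

1) $\int_\Delta\sum_jH_{u_j}\bar u(\theta_jt)\,dt=0$ for all $\bar u$. For $\theta_jt=t-h_j$ this reads $\sum_j(\chi H_{u_j})(t+h_j)=0$.

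2) $s_0\ge0$, and $\lambda_i\ge0$, $\lambda_iG_i=0$ for $i\le I$.

3) $-d\psi=H_x\,dt-d\nu_\sigma$.

4) $s_0+\sum_{i\le I}\big(\int\lambda_i\,dt+\sigma_i(R)\big)=1$.

**Theorem 1.** *For every admissible trajectory, $\mathcal N\subset\mathcal P$. Every nondegenerate stationary trajectory satisfies the local maximum principle.*

The question is whether the converses hold. Let $\Gamma$ act on $\ell^1(\Gamma)$ by $(\beta p)_\gamma=p_{\gamma\beta}$. Call the deviations *amenable on $\Delta$* if for every $\varepsilon>0$ there is a step function $p(t)$ with finitely many jumps, whose values are finitely supported probability vectors on $\Gamma$, such that

$$\|\theta_jp(t)-p(\theta_jt)\|_{\ell^1}\le\varepsilon\qquad\text{for almost all }t\in\Delta\text{ and all }j.\tag{3}$$

**Theorem 2.** *Fix $T$ and deviations satisfying b) and c). The following are equivalent.*

*(A) The deviations are amenable on $\Delta$.*

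*(B) $\mathcal N=\mathcal P$ for every admissible trajectory of every problem satisfying a).*

*(C) In every problem satisfying a), every nondegenerate trajectory that satisfies the local maximum principle is stationary.*

In (B) and (C) the dimensions $n,r,q$ are arbitrary. Theorem 1 is proved in Part II and Theorem 2 in Parts III and IV. Parts V and VI treat particular delays.

**II.** Let $\lambda^k$ define $\nu\in\mathcal N$. A subsequence of the images of $\lambda^kdt$ under $z^0$ converges weak\* to some $\sigma$. The sign and complementarity conditions pass to the limit, and

$$\int Av\,d\sigma=\lim\int(\mathcal A^*\lambda^k)(v\circ z^0)\,dt=0.$$

Hence $\nu=\nu_\sigma\in\mathcal P$.

Next, whenever 3) holds, integration by parts gives

$$s_0J'\bar u+\int\lambda D\bar u\,dt+\int\bar x\,d\nu_\sigma-\psi(T+0)\bar x(T)=-\int\sum_jH_{u_j}\bar u(\theta_jt)\,dt.\tag{4}$$

Let the trajectory be nondegenerate and stationary. As $\bar u$ runs over the solutions of the equalities in (1), the vectors $(J'\bar u,(D_i\bar u)_{i\le I})$ form a subspace of $\mathbb R\times L_\infty^I$. This subspace misses the open convex cone defined by the inequalities in (1). Separation, followed by the open mapping theorem, gives the Euler equation

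$$s_0J'\bar u+\ell(D\bar u)=a\,\bar x(T)\qquad\text{for all }\bar u.$$

Here $a\in\mathbb R^n$, $\ell\in(L_\infty^q)^*$ and $s_0\ge0$. For $i\le I$ we have $\ell_i\ge0$ and $\ell_i(G_i)=0$, and $s_0+\sum_{i\le I}\ell_i(1)=1$.

By the Yosida–Hewitt theorem [7], $\ell=\lambda+\ell^s$, where $\lambda\in L_1^q$ and $\ell^s$ is concentrated on each of a sequence of sets $E_k$ with $\operatorname{mes}E_k\to0$. For $i\le I$ both parts are nonnegative, so both annihilate $G_i$. Define $\sigma$ by $\int\phi\,d\sigma=\ell^s(\phi\circ z^0)$, and define $\psi$ by 3) with $\psi(T+0)=a$. Comparing the Euler equation with (4), we obtain

$$\ell^s(\mathcal A\bar u)=\int\sum_jH_{u_j}\bar u(\theta_jt)\,dt.$$

Replace $\bar u$ by its restriction to $\bigcup_j\theta_jE_k$. The left side does not change, while the right side tends to zero. So both sides vanish for every $\bar u$. This gives 1), and with $\bar u=v\circ z^0$ it gives (2). Theorem 1 is proved.

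**III.** The obstacle to the converses is that a variation is defined only almost everywhere, so it cannot be substituted in (2). Amenability allows us to replace it by a function on $Z$.

**Lemma 1.** *Assume (A). Let $\sigma$ be a phase measure, $b\in C(R,\mathbb R^q)$ and $\bar u\in L_\infty$. Suppose that almost everywhere on $\Delta$ the $i$-th component of $b\circ z^0+\mathcal A\bar u$ is $\le0$ for $i\le I$ and $=0$ for $i>I$. Then $\int b\,d\sigma\le0$.*

*Proof.* Replace each equality by two opposite inequalities, with measures $\sigma_i^+$ and $\sigma_i^-$. We may then assume $I=q$. Let $|\bar u|\le M$ everywhere. Take $p$ from (3), with all its values supported in a finite set $K$.

We first define $p$ on $Z$. Put $p(z)=p(t-0)$ if $\gamma t=T$ and $\chi_\gamma=1$ for some $\gamma$, and put $p(z)=p(t+0)$ otherwise. This alternative is Borel and $\Gamma$-invariant. Points of $R$ over $t=T$ fall under the first case. Points of $R$ over $t=0$ are limits of $z^0(t_k)$ with $t_k>0$, so they fall under the second. Hence

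$$\|\theta_jp(z)-p(\theta_jz)\|_{\ell^1}\le\varepsilon\qquad\text{for every }z\in R.\tag{5}$$

Let $y\in KR$. The points of $\Delta$ at which the assumed inequality fails, or at which $z^0(t)\notin R$, form a null set. Choose $t_k$ whose orbits avoid this set, with $z^0(t_k)\to y$. Along a subsequence, all the limits $w_\gamma=\lim\bar u(\gamma^{-1}t_k)$ exist.

If $\gamma^{-1}y\in R$, then the coordinate $\chi_{\gamma^{-1}}$ of $y$ equals 1, so $\gamma^{-1}t_k\in\Delta$ for large $k$. Passing to the limit in the assumed inequality at these points, we get

$$b(\gamma^{-1}y)+\sum_jG_{u_j}(\gamma^{-1}y)\,w_{\gamma\theta_j^{-1}}\le0.$$

The set $R$ is closed and the coefficients are continuous. So the same $w_\gamma$ satisfy these inequalities for $\gamma\in K$, with $\varepsilon$ on the right, at all points near $y$. A finite cover of $KR$ now yields Borel functions $w_\gamma$ on $Z$, with $|w_\gamma|\le M$, such that

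$$b(z)+\sum_jG_{u_j}(z)\,w_{\gamma\theta_j^{-1}}(\gamma z)\le\varepsilon\qquad(z\in R,\ \gamma\in K).\tag{6}$$

Put $v(z)=\sum_\gamma p_\gamma(z)w_\gamma(\gamma z)$. By (5), for $z\in R$ the vector $v(\theta_jz)$ differs by at most $M\varepsilon$ from

$$\sum_\gamma p_{\gamma\theta_j}(z)\,w_\gamma(\gamma\theta_jz)=\sum_\gamma p_\gamma(z)\,w_{\gamma\theta_j^{-1}}(\gamma z).$$

Averaging (6) with the weights $p_\gamma(z)$ gives $b+Av\le\mathrm{const}\cdot\varepsilon$ on $R$, with a constant independent of $\varepsilon$. Integrate against $\sigma$, use (2), and let $\varepsilon\to0$. ∎

*(A) implies (C).* Suppose that both 1)–4) and (1) hold. Apply Lemma 1 with $b_i=G_{ix}\bar x+CG_i+c$ for $i\le I$ and $b_i=G_{ix}\bar x$ for $i>I$. It gives $\int\bar x\,d\nu_\sigma\le-c\sum_{i\le I}\sigma_i(R)$. The left side of (4) is therefore at most $s_0J'\bar u-c(1-s_0)<0$. The right side is zero, a contradiction.

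*(A) implies (B).* Splitting the equalities changes neither class. So let $I=q$, and let $\sigma$ be a phase measure of total mass 1. Fix $\phi_1,\dots,\phi_l\in C(R,\mathbb R^q)$ and consider the convex set of vectors

$$\Big(\mathcal A^*\lambda,\ \int\lambda\,\phi_1(z^0)\,dt,\ \dots,\ \int\lambda\,\phi_l(z^0)\,dt\Big),\qquad\lambda\ge0,\quad\sum_i\int\lambda_i\,dt=1.$$

Its closure in $L_1^r\times\mathbb R^l$ contains $(0,\int\phi_1d\sigma,\dots,\int\phi_ld\sigma)$. Otherwise separation would give $\bar u\in L_\infty$, a linear combination $\phi$ of the $\phi_k$, and a number $e<\int\phi\,d\sigma$ with $\mathcal A\bar u+\phi\circ z^0\le e$ almost everywhere. This contradicts Lemma 1 for $b=\phi-e$.

Since $C(R)$ is separable, there are $\lambda^k\ge0$ of mass 1 with $\|\mathcal A^*\lambda^k\|_1\to0$ whose images under $z^0$ converge weak\* to $\sigma$. Define $\delta_k>0$ by $\delta_k^2=1/k-\int\lambda^kG\,dt$; then $\delta_k\to0$. Setting $\lambda_i^k=0$ where $G_i<-\delta_k$ removes mass at most $\delta_k$. Hence $\nu_\sigma\in\mathcal N$.

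**IV.** We now derive (A) from either (B) or (C). For $m=0$ there is nothing to prove, so let $m\ge1$.

A *test system* consists of a bounded measurable vector function $\omega$, zero outside $\Delta'$, and matrices $A_j$ that depend affinely on $\omega_\theta$. Put $\mathcal A\bar u=\sum_jA_j(\omega_\theta(t))\bar u(\theta_jt)$, and build $Z,z^0,R,A$ from $\omega$ in place of $u^0$. Each of (B) and (C) implies the following property.

$(*)$ *If, for a test system, $\mathcal A\bar u\le-c<0$ almost everywhere on $\Delta$ for some $\bar u\in L_\infty$, then $Av<0$ on $R$ for some continuous $v$.*

Indeed, if there is no such $v$, separation in $C(R)$ gives $\sigma\ge0$ of mass 1 satisfying (2). Regard $\omega$, $u$ and two more scalars $u',u''$ as controls in the problem

$$\int u''dt\to\min,\qquad\dot x=u',\quad x(0)=x(T)=0,\qquad G=x\mathbf 1+\sum_jA_j(\omega_\theta)u(\theta_jt)\le0.$$

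Take the trajectory with the given $\omega$ and all other variables zero. It is nondegenerate. The derivatives of $G$ in $\omega$ vanish along it, so $\sigma$ is a phase measure, and $\nu_\sigma\ne0$. But $c\|\lambda\|_1\le\|\mathcal A^*\lambda\|_1\|\bar u\|_\infty$ for $\lambda\ge0$, so $\mathcal N=\{0\}$. Thus (B) fails.

Now delete $x\mathbf 1$ from $G$. Then 1)–4) hold with this $\sigma$ and with $s_0=0$, $\psi=0$, $\lambda=0$. Yet $\bar u$, together with $\bar u'=0$ and $\bar u''=-1$, satisfies (1). Thus (C) fails.

It remains to deduce (A) from $(*)$. The next lemma lets a single function $\omega$ carry countably many finite patterns.

**Lemma 2.** *Let $O_k$ be open intervals and $K_k\subset\Gamma$ finite sets, $k=1,2,\dots$. There are sets $E_k\subset O_k$ of positive measure such that all the sets $\gamma E_k$, with $k\ge1$ and $\gamma\in K_k$, are pairwise disjoint.*

*Proof.* By c), some point of $O_k$ has distinct images under $K_k$. A short interval $M_k\subset O_k$ about it has disjoint images. Choose these intervals successively, so short that $\operatorname{mes}(K_l^{-1}K_kM_k)<2^{-k}\operatorname{mes}M_l$ for $l<k$. Put $E_l=M_l\setminus\bigcup_{k>l}K_l^{-1}K_kM_k$. ∎

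Let $B_N$ be the set of products of at most $N$ factors $\theta_j^{\pm1}$. Call $s$ *generic* if its orbit avoids $0$ and $T$. Each function $\chi(\gamma t)$ is then constant near $s$. For generic $s$, let $\mathcal G_s$ be the graph with vertex set $\Gamma$ that has an edge $(a,j)$ from $a$ to $\theta_ja$ whenever $as\in\Delta$ and $1\le j\le m$.

A *network* is a nonempty finite subgraph $V$ of some $\mathcal G_s$, with weights $\mu(a)>0$ on its vertices and $\mu(e)\ge0$ on its edges, such that no edge weighs more than either of its ends. For a set $S$ of its vertices, $\partial S$ denotes the set of edges of $V$ with exactly one end in $S$. Fix $0<\varepsilon<1/5$.

*Step 1. There is $N$ such that every network contains a set $S$ with $1\le|S|\le N$ and $\mu(\partial S)\le\varepsilon\mu(S)$.*

Suppose that for each $N$ some network $V_N\subset\mathcal G_{s_N}$ has no such set. In particular, $V_N$ has no isolated vertices. Give each vertex $a$ the code $\omega^N(a)=(\omega',(\omega^{j+},\omega^{j-})_{j=1}^m)$, with $\omega'=1$. Here $\omega^{j+}$ is $\mu(e)/\mu(a)$ for the edge $e$ of type $j$ leaving $a$, and $\omega^{j-}$ is the same ratio for the edge of type $j$ entering $a$. A missing edge gives 0. All entries lie in $[0,1]$.

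Consider the test system with unknowns $u',u^{j\pm}$ and rows

$$u^{j+}(t)+u^{j-}(\theta_jt)\qquad(1\le j\le m),\tag{7}$$

$$-\Big[(1-\omega')u'+\sum_{l,\pm}\omega^{l\pm}u^{l\pm}\Big](\theta_jt)\qquad(0\le j\le m).\tag{8}$$

To define $\omega$, take an interval about $s_N$ on which $\chi(\gamma t)=\chi(\gamma s_N)$ and $|\gamma t-\gamma s_N|<1/N$ for all $\gamma\in B_NV_N$. For every $S\subset V_N$ with $1\le|S|\le N$, choose a set $E_{N,S}$ of positive measure in this interval. By Lemma 2 we can make all the sets $\gamma E_{N,S}$, $\gamma\in B_NV_N$, disjoint over all pairs $(N,S)$. Put $\omega=\omega^N(a)$ on $aE_{N,S}$ for $a\in S$, and $\omega=0$ elsewhere. The sets $aE_{N,S}$ lie in $\Delta'$, because $a$ is an end of an edge.

Every $S'\subset S$ satisfies $\mu(\partial S')/\varepsilon\ge\mu(S')$. By the max-flow min-cut theorem, there is a flow $\mu(e)\phi(e)$ on $V_N$, with $|\phi|\le1/\varepsilon$, whose net outflow at each $a\in S$ is $\mu(a)$. For each edge $e=(a,j)$ of $V_N$, put $\tilde u^{j+}=\phi(e)$ on $aE_{N,S}$ and $\tilde u^{j-}=-\phi(e)$ on $\theta_jaE_{N,S}$. Let these functions vanish elsewhere.

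For $\bar u^{j\pm}=\tilde u^{j\pm}-1/(4m)$ and $\bar u'=1$, the rows (7) equal $-1/(2m)$ and the rows (8) are at most $-1/2$. By $(*)$ there is a continuous $v$ with $Av<0$ on $R$, and hence on a neighbourhood of $R$.

Let $z^N\in Z$ describe the whole network $V_N$. Its time is $s_N$, it has $\chi_\gamma=\chi(\gamma s_N)$, and its control coordinates are $\omega^N(\gamma)$ on $V_N$ and 0 elsewhere. Let $L\le N$ be the largest integer with $|B_L|\le N$.

Take $a\in V_N$ with $as_N\in\Delta$, and put $S=V_N\cap B_La$. For almost all $t\in E_{N,S}$ the point $z^0(at)$ lies in $R$. It agrees with $az^N$ in all coordinates indexed by $B_L$, and the two times differ by less than $1/N$. Since $L\to\infty$ with $N$, for large $N$ we have $(Av)(az^N)<0$ for all such $a$.

Put $u(a)=v(az^N)$. By (8), $\sum_{l,\pm}\omega^{l\pm}(a)u^{l\pm}(a)>0$ at every vertex of $V_N$. Multiplying by $\mu(a)$ and summing gives

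$$\sum_{e=(a,j)}\mu(e)\big(u^{j+}(a)+u^{j-}(\theta_ja)\big)>0.$$

By (7) no term of this sum is positive. This contradiction completes Step 1.

*Step 2. For every finite subgraph $V$ of any $\mathcal G_s$ there are probability vectors $P(a)$, $a\in V$, supported in $B_N$, such that $\|\theta_jP(a)-P(\theta_ja)\|_{\ell^1}\le4\varepsilon$ for every edge $(a,j)$ of $V$.*

Isolated vertices may be ignored. Give the edges arbitrary positive weights with sum 1, and give each vertex the total weight of its edges. The vertex weights sum to 2. Remove a set supplied by Step 1, apply Step 1 to the remaining network, and continue. After splitting the removed sets into components, we have a partition of $V$ into connected parts of at most $N$ vertices. The edges it cuts weigh at most $2\varepsilon$.

By the minimax theorem, there is a random partition of this kind that cuts each edge with probability at most $2\varepsilon$. Choose a root in each part, and let $P_\gamma(a)$ be the probability that the root of the part containing $a$ is $\gamma a$. The ends of an uncut edge have the same root, which gives the estimate.

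*Step 3. Construction of $p(t)$.* Take a scalar $\omega$, a scalar unknown $u'$, and an unknown vector $u=(u_\gamma)\in\ell^1(\Gamma)$ supported in $B_N$. Each expression

$$\|\theta_ju(t)-u(\theta_jt)\|_{\ell^1}-5\varepsilon\sum_\gamma u_\gamma(t)-\omega(t)u'(t)\qquad(1\le j\le m)\tag{9}$$

is the maximum of finitely many linear forms. Take these forms as the rows of a test system.

Let $s_k$ be a dense sequence of generic points of $\Delta$. By Lemma 2 choose sets $E_k$ within $1/k$ of $s_k$ such that $\chi(\gamma t)=\chi(\gamma s_k)$ for $t\in E_k$ and $\gamma\in B_{k+1}$, and all the sets $\gamma E_k$, $\gamma\in B_{k+1}$, are disjoint. Put $\omega=1$ on $\Delta'\setminus\bigcup_kB_kE_k$ and $\omega=0$ elsewhere.

Apply Step 2 to the subgraph of $\mathcal G_{s_k}$ induced on $B_{k+1}$, and put $\bar u=P(a)$ on $aE_k$ for $a\in B_{k+1}$. Put $\bar u=0$ elsewhere and $\bar u'=3$. On $\Delta$, the expression (9) is at most $-\varepsilon$ where $\omega=0$ and at most $-1$ where $\omega=1$. So $(*)$ gives a continuous $v$ with $Av\le-c'<0$ on $R$.

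Put $z^*(t)=(t,(\chi(\gamma t),0)_\gamma)$. For generic $t\in\Delta$ this point belongs to $R$, since it is the limit of a subsequence of points $z^0(t_k)\in R$ with $t_k\in E_k$. Let $y(t)$ be the $u$-part of $v(z^*(t))$. Then

$$\|\theta_jy(t)-y(\theta_jt)\|_{\ell^1}\le5\varepsilon\|y(t)\|_{\ell^1}-c'\qquad\text{for generic }t\in\Delta.$$

The map $z^*$ has one-sided limits everywhere, and hence so does $y$. Thus $y$ is a uniform limit of step functions on $\Delta'$. After decreasing $c'$, we may assume that $y$ is a step function.

Since $5\varepsilon<1$, neither $y(t)$ nor $y(\theta_jt)$ vanishes for generic $t\in\Delta$. Put $p_\gamma=|y_\gamma|/\|y\|_{\ell^1}$, and give $p$ any fixed admissible value where $y=0$. Then (3) holds with $10\varepsilon$ in place of $\varepsilon$. Theorem 2 is proved.

**V.** Both cases of Theorem 2 occur for ordinary delays.

**Theorem 3.** *1) A single deviation is amenable on every $\Delta$. So is any family $\theta_jt=a_jt-h_j$ with $a_j>0$, and in particular any family of constant delays.*

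*2) Let $0<2h<T$. There are functions $\eta$, real on the line, holomorphic and arbitrarily small in the strip $|\operatorname{Im}t|<1$, such that $\theta_1t=t-h$ and $\theta_2t=t-2h+\eta(t)$ are not amenable on $\Delta$.*

*Proof.* In case 1) the group $\Gamma$ is solvable, hence amenable. By Reiter's criterion it has finitely supported, almost invariant probability vectors. So (3) holds with a constant $p$.

For 2), consider the Banach space of bounded holomorphic functions in the strip that are real on the line and vanish at $h$ and $2h$. In a small ball of this space, $\theta_2$ is an analytic diffeomorphism. We claim that for each nonempty reduced word $W$ in $\theta_1,\theta_2$, the open set of $\eta$ with $W\ne\mathrm{id}$ is dense in the ball.

This is clear for powers of $\theta_1$. For other words we use induction on the length $l$. Suppose that $W=\mathrm{id}$ for some $\eta$, while all shorter nonempty reduced words differ from the identity. By analyticity, some $t_0$ has successive images $t_0,\dots,t_{l-1}$ under the letters of $W$ that are distinct and differ from $h$ and $2h$, and $t_l=t_0$. Since $W$ is reduced, different occurrences of $\theta_2^{\pm1}$ use the value of $\theta_2$ at different points. Change exactly one of these values by adding to $\eta$ a small multiple of a suitable polynomial times $e^{-t^2}$. Then $Wt_0\ne t_0$, which proves the claim.

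By Baire's theorem, $\theta_1$ and $\theta_2$ generate $\Gamma$ freely for a dense set of $\eta$. Take such an $\eta$ and suppose that (3) holds, with $p$ chosen right continuous. Then (3) holds at $t=0,h,2h$. Since $\theta_2h=-h$ and $\theta_2(2h)=0$, each of

$$\beta_1=\theta_1^{-2}\theta_2,\qquad\beta_2=\theta_1^{-1}\theta_2\theta_1^{-1}$$

moves $p(h)$ by at most $3\varepsilon$. These elements do not commute, so they generate a free group of rank two, which acts freely on $\Gamma$. For small $\varepsilon$ this contradicts the nonamenability of that group. ∎

**VI.** Even for constant delays, phase measures cannot be reduced to points or to finite chains of points.

Let $T=4$ and let $\alpha\in(0,1)$ be irrational. Take $\rho,\zeta,\varphi\in C^\infty(\mathbb R)$ as follows: $\rho$ is positive on $(1,3)$ and zero elsewhere, $\zeta$ is zero on $[1,3]$ and positive elsewhere, and $\varphi$ has period 1 and mean zero. Consider the problem with three scalar controls

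$$-\int_0^4\rho x\,dt\to\min,\qquad\dot x=\zeta u^{(3)},\qquad x(0)=x(4)=0,$$

$$x-\zeta(t)+\rho(t+1)u^{(1)}(t)-\rho(t-1)u^{(1)}(t-1)+e^{\varphi(t)}\rho(t+\alpha)u^{(2)}(t)-\rho(t-\alpha)u^{(2)}(t-\alpha)\le0.$$

**Theorem 4.** *In this problem the zero trajectory is optimal and nondegenerate. It has nonzero phase measures, and none of them has an atom. Every set of multipliers has $s_0>0$ and a continuous $\psi$. Moreover:*

*1) If $\alpha$ is not a Liouville number, then $\psi\in C^\infty$ for every $\varphi$.*

*2) If $\alpha$ is a Liouville number, then there is $\varphi$ for which every set of multipliers has $\lambda=0$ and a singular continuous $\nu_\sigma$ with support $[1,3]$.*

*Proof.* Nondegeneracy is clear. Since $G_x=1$, the measure $\nu=\nu_\sigma$ is the projection of $\sigma$ on the time axis. It is concentrated on $[1,3]$. With $v$ depending only on time, (2) gives

$$\rho(s+1)\,\nu(ds)=\rho(s)\,\nu(1+ds),\qquad e^{\varphi(s)}\rho(s+\alpha)\,\nu(ds)=\rho(s)\,\nu(\alpha+ds).$$

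The first equation excludes atoms at 1 and 3, and shows that $\nu=\rho\kappa$ with a measure $\kappa\ge0$ of period 1. The second gives, on $(1,3-\alpha)$ and hence everywhere,

$$\kappa(\alpha+ds)=e^{\varphi(s)}\kappa(ds).\tag{10}$$

Put $\Phi_k(t)=\sum_{l<k}\varphi(t+l\alpha)$, the sum starting at $l=0$. The Denjoy–Koksma inequality [8] states that $|\Phi_k|\le\operatorname{Var}_{[0,1]}\varphi$ when $k$ is the denominator of a convergent of $\alpha$. An atom of $\kappa$ would therefore produce infinite mass on the circle, so there are no atoms. Conversely, for any $\kappa\ge0$ of period 1 satisfying (10), the image of $\rho\kappa$ under $z^0$ is a phase measure.

By the Schauder–Tychonoff theorem, some probability measure on the circle satisfies (10) with an additional factor $c>0$ on the right. Then $1=c^k\int e^{\Phi_k}d\kappa$. Since $\Phi_k/k\to0$ uniformly, $c=1$. So nonzero solutions of (10) exist. They have full support, because the rotation is minimal.

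For any admissible $x,u$, the function $x$ is constant on $[1,3]$. Lemma 1 with $b=x-\zeta$ and $\bar u=u$ shows that this constant is nonpositive. Hence the zero trajectory is optimal.

Condition 1) says that $\psi=0$ almost everywhere outside $[1,3]$ and that $\mathcal A^*\lambda=0$. Therefore $\lambda\,dt+d\nu_\sigma=\rho\,d\kappa$ for a solution $\kappa$ of (10), and

$$d\psi=\rho\,(d\kappa-s_0\,dt),\qquad\int\rho\,d\kappa=s_0\int\rho\,dt.$$

By 4), $s_0>0$ and $\kappa\ne0$. The function $\psi$ is continuous because $\kappa$ has no atoms.

If $\alpha$ is not a Liouville number, Fourier series give a smooth periodic $g$ with $\varphi(t)=g(t+\alpha)-g(t)$. Then $e^{-g}\kappa$ is invariant under the rotation, so it is a multiple of Lebesgue measure. This proves 1).

Let $\alpha$ be a Liouville number, and write $\|\cdot\|$ for the distance to the integers. Choose positive integers $d_1,n_1,d_2,n_2,\dots$ in this order, so that

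$$d_k\ge2+k\sum_{l<k}d_l,\qquad\|d_k\alpha\|\le d_k^{-k},\qquad n_l\|d_k\alpha\|\le2^{-k}\ \ (l<k),\qquad\Big\|n_k\alpha-\frac1{2d_k}\Big\|\le\frac1{kd_k}.$$

Put $g_k=\cos2\pi d_kt$ and $\varphi(t)=\sum_k(g_k(t+\alpha)-g_k(t))$. The series converges together with all its derivatives. Moreover, uniformly in $t$,

$$\Phi_{n_k}(t)=\sum_l\big(g_l(t+n_k\alpha)-g_l(t)\big)=-2g_k(t)+O(1/k).\tag{11}$$

Suppose that $\kappa$ has a nonzero absolutely continuous part. This part satisfies (10), so by ergodicity its density $w$ is positive almost everywhere. Since $\|n_k\alpha\|\to0$, the functions $\Phi_{n_k}=\log w(\cdot+n_k\alpha)-\log w$ tend to zero in measure. This contradicts (11). Hence $\kappa$ is singular and $\lambda=0$. ∎

We close with three remarks.

1. For $m=0$, assertion (B) is Theorem 2 of [1] in the case of smooth constraints. The nonsmooth sets allowed in [1] are not treated here. The recent work on nonregular constraints [2–4] has no deviating arguments. The principle of [5] for mixed constraints with delays assumes commensurability and a rank condition, and that of [6] allows incommensurable delays but has no mixed constraints. For arbitrary constant delays and nondegenerate trajectories, Theorems 1–3 give a condition equivalent to stationarity that needs no regularity of the inequalities and contains no finitely additive measures. We know of no earlier result of this kind, nor of an earlier form of Theorem 2.

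2. Several ideas are borrowed.
   - Part II follows Part II of [1]. The separation in Part III is the device of Theorem 1 of [1] and of Day [9].
   - Condition (3) is a form of topological amenability [10]. Averaging local solutions of a linear program appears in [11].
   - Flows as certificates of nonamenability go back to [12]. The property in Step 1 is a version of uniform local amenability [13], and Step 2 follows [14].
   - Step 3 is close to an argument used for exact groups in [15]. Steps 1 and 2 are what make an exactness assumption unnecessary here.
   - The Baire argument in Part V is modelled on [16]. Equation (10) is studied in [17], and the lacunary construction of $\varphi$ is classical.

3. The data may also depend continuously on $\omega_\theta(t)$ for a given bounded measurable function $\omega$. Theorem 1 and the implications from (A) to (B) and (C) then hold with the same proofs, with $(u^0,\omega)$ in place of $u^0$ in the definition of $z^0$. This covers a control prescribed for $t<0$.
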